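\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Ma}{\mathbb{M}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Span}{Span}
\newtheorem{thm}{Theorem}
\newtheorem{ppt}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dft}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{notat}{Notation}

\title{The price of positivity in multi-target linear shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oriol's multi-target covariance estimator combines its targets with signed coefficients and then projects onto the positive semi-definite cone. We ask whether its accuracy can be reached by an estimator that is positive by construction: a nonnegative combination of positivity-preserving linear functions of the sample covariance. We work with Gaussian data, in dimensions $p$ that are powers of two and comparable to the sample size $n$, and with well-conditioned covariances in the span of the targets. With the identity and one other target, one such function is consistent. We construct three targets for which none is. For every large enough $N\le p$, we construct $N$ targets for which Oriol's estimator has risk $O(1/n)$, while any $e^{aN}$ such functions, even with oracle weights, have worst-case risk at least the single-target Ledoit--Wolf risk minus $\eps$. Here $a>0$ depends on $\eps$ and on the range of $p/n$. Both the risk level and the exponential order are sharp.
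\end{abstract}

\section{Introduction and related work}

Most uses of a covariance estimate, such as portfolio selection or discriminant analysis, require it to be positive semi-definite (PSD). The sample covariance $S$ is PSD, but it is inaccurate under Kolmogorov asymptotics, where the dimension $p$ is comparable to the sample size $n$. Ledoit and Wolf \cite{LW} reduce its error by averaging it with a multiple of the identity. Positivity costs nothing here, since an average of PSD matrices is PSD.

This idea has been extended to several targets in two ways. The first keeps the weights nonnegative \cite{LA,BHM,Gray,Tong,Thornton}. When the targets are constant PSD matrices or positivity-preserving linear functions of $S$, it gives estimators of the form
\begin{equation}\label{eq:pos}
\hat\Sigma=\sum_{j=1}^M w_j\,\Phi_j(S),\qquad w_j\ge0,
\end{equation}
where each $\Phi_j$ is linear and sends PSD matrices to PSD matrices. Examples of $\Phi_j(S)$ are $S$ itself, its diagonal or block-diagonal part, its entrywise product with a PSD taper, its average over a symmetry group, and $\Tr(S)A$ for a constant PSD matrix $A$.

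The second way is that of Oriol \cite{Oriol}. His multi-target shrinkage estimator (MTSE) combines $S$ with $N$ arbitrary symmetric targets, with coefficients of either sign. By \cite[Theorem 2]{Oriol}, it converges to its oracle when $N=o(n)$, under moment assumptions. The combination need not be PSD, so it is projected onto the PSD cone. Oriol notes that this last step departs from linear shrinkage. It would be a natural improvement to obtain the same theorem for an estimator of the form \eqref{eq:pos}, which never needs to be corrected.

We determine how far this is possible. The data are Gaussian, $p/n$ is bounded above and below, and the covariance is well conditioned and lies in the span of the targets, which contains the identity. The MTSE then has risk $O(1/n)$ for all $N\le p$. In dimensions that are powers of two, we prove the following.
\begin{itemize}
\item With two targets, one positivity-preserving linear map has risk $O(1/n)$. There are \textbf{three} targets for which no such map is consistent. If it is asymptotically unbiased, it asymptotically returns $S$ unchanged (Theorem \ref{thm:three}).
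\item For each $\eps>0$ and $N_0\le N\le p$, there are $N$ targets for which \eqref{eq:pos}, with $M\le e^{aN}$ and oracle weights, improves the worst-case risk of \textbf{single-target} shrinkage by at most $\eps$ (Theorem \ref{thm:exp}). The constants $a$ and $N_0$ do not depend on the dimension. With $M=5^N$, the oracle risk can always be made zero.
\end{itemize}
For completely positive maps, which include all the examples above, the second result holds with high probability for random targets, in any dimension.

The conflict between positivity and \emph{exact} unbiasedness is classical for variance components \cite{LaMotte,Puk}. The orthogonal projection onto a span containing $I$ preserves positivity exactly when the span is a Jordan algebra \cite{ES}; see \cite{Jensen} for these covariance models. Arveson's boundary theorem \cite{Arv} says that a unital completely positive map fixing an irreducible set of matrices is the identity. These results give no lower bound on the risk that is uniform in $p$. For constant targets, an exponential count is expected from the approximation of balls by polytopes. The difficulty in \eqref{eq:pos} is that the targets depend on the data: the single map $S\mapsto\operatorname{diag}(S)$ handles all $p$ diagonal targets. We know of no earlier risk lower bound for the whole class \eqref{eq:pos}.

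Our tools come from operator theory. Lemma \ref{lem:test} gives a bounded number of matrices that determine, approximately, the normalized trace of every positive map. This is a finite-dimensional form of the phenomenon behind Szankowski's theorem that $B(H)$ lacks the approximation property \cite{Sz}; Pisier \cite{Pis20} discusses its consequences for positive maps. We prove the form we need directly. The proof follows the scheme of successive averaged traces of Enflo and Davie \cite{Enflo,Davie}, with small-bias sets \cite{NN} and a recursion shaped like the zig-zag product \cite{RVW,BST}. To get down to three targets, we store many orthogonal matrices in the blocks of one matrix. Scherer \cite{Scherer} and Harris \cite{Harris} used this device to build three-dimensional operator systems that are rigid for completely positive maps. Here we need it for maps that are only positive.

Section 2 fixes the setting and Section 3 states the results. Section 4 compares different target sets, and Section 5 discusses limitations. Each theorem is followed by the idea of its proof, and the complete proofs are in the Appendix.

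\section{Notation, definitions and hypotheses}

\begin{notat}[Matrices and norms]
$\Ma_p$ is the space of real $p\times p$ matrices, $\Sy_p$ the subspace of symmetric ones, and $\preceq$ the PSD order. The $E_{ij}$ are the matrix units, and $\sym A=(A+A^T)/2$. As in \cite{LW,Oriol}, we normalize by the dimension:
\[
\tau(A)=\Tr(A)/p,\qquad \langle A,B\rangle=\tau(AB^T),\qquad \|A\|^2=\langle A,A\rangle .
\]
The operator norm is $\|\cdot\|_\op$, and $|\cdot|$ is the unnormalized Euclidean norm.
\end{notat}

\begin{as}[Observations]\label{as:obs}
The vectors $x_1,\dots,x_n$, $n\ge2$, are i.i.d.\ $\mathcal N(0,\Sigma)$ in $\R^p$, and $S=\frac1n\sum_kx_kx_k^T$.
\end{as}

\begin{as}[Dimension]\label{as:dim}
For a constant $\kappa\ge1$, the ratio $c=p/n$ lies in $[1/\kappa,\kappa]$.
\end{as}

The MTSE depends on the targets only through their span. We study the case most favorable to shrinkage, where the span contains $\Sigma$.

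\begin{dft}[Target space and model]
A target space with $N$ targets is an $N$-dimensional subspace $L\subset\Sy_p$ containing $I$. Its model is
\[
\mathcal C(L)=\bigl\{\Sigma\in L:\ \tau(\Sigma)=1,\ \|\Sigma-I\|\le\tfrac15,\ \|\Sigma-I\|_\op\le\tfrac12\bigr\}.
\]
\end{dft}

These distributions satisfy Assumptions 1 to 5 of \cite{Oriol} when $N=o(n)$, and the oracle of \cite{Oriol} equals $\Sigma$ on them. A lower bound on $\mathcal C(L)$ therefore limits what can be proved under those assumptions.

\begin{dft}[MTSE \cite{Oriol}]
Let $P$, $Q$ and $\mathcal P_+$ be the projections of $\Sy_p$ onto $L$, onto $L^\perp$ and onto the PSD cone. The MTSE is\footnote{This is the known-mean estimator of \cite{Oriol} written without coordinates. The display there applies the factor $1-c_0$ to the targets twice. We apply it once, in agreement with the oracle of that paper.}
\[
S^*=\mathcal P_+(PS+c_0QS),\quad c_0=\min\Bigl(1,\frac{u_+}{\|QS\|^2}\Bigr),\quad
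u=\frac1{n(n-1)}\sum_{k\ne l}\langle Q(x_kx_k^T),Q(x_lx_l^T)\rangle,
\]
with $S^*=S$ if $QS=0$.
\end{dft}

\begin{dft}[Positive maps]
A linear map $\Phi:\Sy_p\to\Sy_p$ is \emph{positive} if $X\succeq0$ implies $\Phi(X)\succeq0$. It is \emph{unital} if $\Phi(I)=I$. It is \emph{completely positive} if $\Phi(X)=\sum_iA_iXA_i^T$ for some $A_i\in\Ma_p$.
\end{dft}

\section{Oracle and lower bounds}

We let the maps in \eqref{eq:pos} depend on $L$, $p$ and $n$. The weights are chosen by an oracle that sees both $S$ and $\Sigma$, so our bounds cover every rule for estimating the weights or selecting among the maps.

\begin{dft}[Positive oracle risk]
For $M\ge1$, let
\[
R_M(L)=\inf_{\Phi_1,\dots,\Phi_M\text{ positive}}\ \sup_{\Sigma\in\mathcal C(L)}\ \E\Bigl[\inf_{w\in\R_+^M}\Bigl\|\sum_{j=1}^Mw_j\Phi_j(S)-\Sigma\Bigr\|^2\Bigr].
\]
Define $R_M^\cp(L)\ge R_M(L)$ in the same way with completely positive maps.
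\end{dft}

The benchmark is
\[
\ell(c)=\frac{c}{1+25c}=\frac{r^2c}{r^2+c},\qquad r=\frac15 .
\]
This is the limiting risk of optimal shrinkage of $S$ towards $\tau(S)I$ when $\tau(\Sigma)=1$ and $\|\Sigma-I\|=r$ \cite{LW}. We first record the elementary upper bounds.

\begin{ppt}[Upper bounds]\label{ppt:up}
Under Assumption \ref{as:obs}, every target space $L$ with $N$ targets has the following properties.
\begin{enumerate}
\item[(i)] $\E\|S^*-\Sigma\|^2\le\frac9n\bigl(1+\frac N{2p}\bigr)$ for all $\Sigma\in\mathcal C(L)$.
\item[(ii)] $R_1^\cp(L)\le\ell(c)+4/n$, by a map that does not depend on $L$.
\item[(iii)] $R_M^\cp(L)=0$ for $M\ge5^N$.
\item[(iv)] If the matrices of $L$ commute, in particular if $N\le2$, then one completely positive map $\Phi$ fixes every matrix of $L$ and has $\E\|\Phi(S)-\Sigma\|^2\le3/n$ on $\mathcal C(L)$.
\end{enumerate}
\end{ppt}

The first theorem shows that (iv) fails from the third target on.

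\begin{thm}[Three targets]\label{thm:three}
For each power of two $p\ge2^{20}$ there are orthonormal targets $I,T_1,T_2$, with operator norms bounded independently of $p$, whose span $L_p$ has the following properties. Let $p\to\infty$ along any sequence of powers of two, under Assumptions \ref{as:obs} and \ref{as:dim}.
\begin{enumerate}
\item[(i)] If deterministic positive maps $\Phi_p$ satisfy $\|\Phi_p(T)-T\|\to0$ for $T=I,T_1,T_2$, then
\[
\sup_{\Sigma\in\mathcal C(L_p)}\E\|\Phi_p(S)-S\|^2\longrightarrow0 .
\]
\item[(ii)] $\displaystyle\liminf\ \inf_{\Phi\text{ positive}}\ \sup_{\Sigma\in\mathcal C(L_p)}\E\|\Phi(S)-\Sigma\|^2>0$.
\end{enumerate}
\end{thm}

By (i), shrinking $S$ towards an asymptotically unbiased positive target gains nothing asymptotically, however the intensity in $[0,1]$ is chosen.

The idea of the proof is that a positive map that nearly fixes our three targets must nearly fix every symmetric polynomial of bounded degree in them. These polynomials span a space of bounded dimension. The targets are built so that this space nevertheless determines the normalized trace of any positive map, to any given accuracy. That trace is then close to $1$, which forces the map to leave the sampling noise in place.

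The second theorem allows bias, many maps and oracle weights.

\begin{thm}[Exponentially many positive targets are needed]\label{thm:exp}
For all $\eps>0$ and $\kappa\ge1$ there are $a>0$ and $N_0$ such that the following holds under Assumptions \ref{as:obs} and \ref{as:dim}, whenever $N_0\le N\le p$.
\begin{enumerate}
\item[(i)] If $p$ is a power of two, there is a target space $L$ with $N$ targets such that
\[
R_M(L)\ge\ell(c)-\eps\qquad\text{for all }M\le e^{aN}.
\]
\item[(ii)] For any $p$, let $L$ be spanned by $I$ and $N-1$ independent matrices from the Gaussian orthogonal ensemble (GOE). With probability at least $1-\eps$,
\[
R_M^\cp(L)\ge\ell(c)-\eps\qquad\text{for all }M\le e^{aN}.
\]
\end{enumerate}
\end{thm}

By Proposition \ref{ppt:up}, neither the level $\ell(c)$ nor the order $\log M\asymp N$ can be improved. On the same models the MTSE has risk at most $14/n$. For instance, at $c=1/25$ the MTSE asymptotically removes all the risk of $S$, while the positive oracle can guarantee to remove only about half of it.

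The proof finds a hyperplane that separates $\Sigma$ from the cone generated by the $\Phi_j(S)$. For our targets, a positive map passes on average the same fraction of a random signal in $L$ as of the noise $S-\Sigma$. Deviations from this average have probability exponentially small in $N$, so one signal works against $e^{aN}$ maps. The normal to the hyperplane is essentially the error of the Ledoit--Wolf oracle.

\section{Target set impact}

\subsection{Commuting targets}
The block and sector targets in the experiments of \cite{Oriol} are diagonal. By Proposition \ref{ppt:up}(iv), one positive map is already consistent on their model. The obstruction requires targets that do not commute.

\subsection{Random targets}
A uniformly random target space defeats completely positive maps, by Theorem \ref{thm:exp}(ii). General positive maps can do more. Let $F_1,\dots,F_{N-1}$ be normalized GOE targets, with $N\le p$. With high probability $\|\sum_lv_lF_l\|_\op\le C|v|$ for all $v$, where $C$ is absolute; see (G1) in the Appendix. For $X\succeq0$ and $v_l=\langle X,F_l\rangle$, this gives $|v|^2=\langle X,\sum_lv_lF_l\rangle\le C|v|\tau(X)$. Hence
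\[
X\longmapsto\tau(X)I+C^{-2}\sum_l\langle X,F_l\rangle F_l
\]
is positive. This map has rank at most $N$ and keeps a fixed fraction of each target. That is why Theorem \ref{thm:exp}(i) uses a special construction.

\subsection{Targets that defeat all positive maps}
Lemma \ref{lem:test} builds signed permutation matrices $U_1,\dots,U_K$, with $K$ independent of $p$. Theorem \ref{thm:exp}(i) uses the targets $\sym(G_lU_k)$, where the $G_l$ are independent Gaussian matrices. Up to scale, each of them is a GOE matrix, so only their joint distribution is special. Theorem \ref{thm:three} places all the $U_k$ in the blocks of one target.

\section{Limitations}

The lower bounds concern targets that are linear in $S$, including constant ones in Theorem \ref{thm:exp}. They do not cover nonlinear targets such as the constant-correlation matrix, or estimators that fit signed coefficients under a semidefinite constraint. They are worst-case bounds over $\mathcal C(L)$.

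The constructions against all positive maps require $p$ to be a power of two. We have not optimized the dimensions and constants, and the lower bound in Theorem \ref{thm:three}(ii) is not explicit. The results therefore do not predict the size of the effect in small samples.

\section{Conclusion}

The signed coefficients of the MTSE cannot in general be traded for positivity by construction. For Gaussian data with covariance in the span of the targets, one positive linear map suffices for two targets and can fail for three. With $N$ targets, $N$ large, the worst case requires $e^{\Theta(N)}$ positive maps. Below $e^{aN}$ of them, the oracle does essentially no better than single-target shrinkage.

\appendix

\section{Unknown mean}

For Gaussian data with unknown mean, the unbiased sample covariance has the law of $S$ with $n-1$ observations. Theorems \ref{thm:three} and \ref{thm:exp} and Proposition \ref{ppt:up}(ii)--(iv) depend only on this law. They hold in that setting with $n$ replaced by $n-1$.

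\section{Theoretical proofs}

We use the following standard facts \cite{DS,Ver}. Here $\theta$ is a standard Gaussian vector. A GOE matrix is $F=\sqrt2\sym G$, where $G\in\Ma_p$ has i.i.d.\ $\mathcal N(0,1/p)$ entries.
\begin{enumerate}
\item[(F1)] If $f$ is $\lambda$-Lipschitz, then $\Prob(|f(\theta)-\E f(\theta)|>t)\le2e^{-t^2/2\lambda^2}$.
\item[(F2)] The singular values of a $p\times n$ standard Gaussian matrix lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$.
\item[(F3)] $\Prob(\|F\|_\op>2+t)\le2e^{-pt^2/4}$.
\item[(F4)] For symmetric $A$, $\Prob(|\theta^TA\theta-\Tr A|>t)\le2\exp\bigl(-c_*\min(t^2/\Tr A^2,\,t/\|A\|_\op)\bigr)$, with $c_*>0$ absolute.
\item[(F5)] The unit ball of a $d$-dimensional normed space contains a $t$-net of size at most $(1+2/t)^d$.
\end{enumerate}

Let $O$ be a random orthogonal matrix with $\E[O_{ij}O_{kl}]=\delta_{ik}\delta_{jl}/p$, for instance a Haar matrix. Set $\Xi=\sqrt2\sym O$. Then $\|\Xi\|_\op\le\sqrt2$, and $\Xi$ has the second moments of a GOE matrix:
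\begin{equation}\label{eq:xi}
\E(\Tr A\Xi)^2=\tfrac2p\Tr A^2\quad(A\in\Sy_p),\qquad \E[\Xi A\Xi]=\tau(A)I+A^T/p\quad(A\in\Ma_p).
\end{equation}
Write $W=S-\Sigma$. Wick's formula gives, for $A\in\Sy_p$,
\begin{equation}\label{eq:W}
\E(\Tr AW)^2=\tfrac2n\Tr(A\Sigma A\Sigma),\qquad \E\|W\|^2=c\,\tau(\Sigma)^2+\|\Sigma\|^2/n .
\end{equation}
Thus $W$ has the second moments of $\sqrt c\,\Sigma^{1/2}\Xi\Sigma^{1/2}$.

\subsection{Proof of Proposition \ref{ppt:up}}

(i) By \eqref{eq:W}, the covariance operator $\mathcal V$ of $x_1x_1^T$ on $(\Sy_p,\langle\cdot,\cdot\rangle)$ has norm at most $2\|\Sigma\|_\op^2/p\le9/(2p)$. Hence $\E\|PW\|^2\le9N/(2np)$. Since $Q\Sigma=0$, the matrices $Q(x_kx_k^T)$ are centered, and
\[
\E u^2=\frac{2}{n(n-1)}\Tr\bigl[(Q\mathcal VQ)^2\bigr]\le\frac4{n^2}\,p^2\Bigl(\frac9{2p}\Bigr)^2=\frac{81}{n^2}.
\]
The projection $\mathcal P_+$ is $1$-Lipschitz and fixes $\Sigma$. So $\|S^*-\Sigma\|^2\le\|PW\|^2+c_0^2\|QS\|^2\le\|PW\|^2+|u|$, and we take expectations.

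(ii) Let $\Phi(X)=tX+(1-t)\tau(X)I$ with $t=r^2/(r^2+c)$. Its risk is at most
\[
t^2\E\|W\|^2+\E\tau(W)^2+(1-t)^2r^2\le\ell(c)+3\|\Sigma\|^2/n\le\ell(c)+4/n .
\]

(iii) Let $\mathcal B$ be the operator-norm unit ball of $\{A\in L:\tau(A)=0\}$, and let $(A_j)$ be a $\frac12$-net of $\mathcal B$ with at most $5^{N-1}$ points. Every linear functional $f$ satisfies $\max_jf(A_j)\ge\frac12\max_{\mathcal B}f$. So the convex hull of the $A_j$ contains $\frac12\mathcal B$, and that of the PSD matrices $I+A_j$ contains $\mathcal C(L)$. Take $\Phi_j(X)=\tau(X)(I+A_j)$. These maps are completely positive, because $\tau(X)A=\frac1p\sum_{i,k}(A^{1/2}E_{ik})X(A^{1/2}E_{ik})^T$ for $A\succeq0$.

(iv) Choose an orthonormal basis that diagonalizes $L$, and let $\Phi$ keep the diagonal in that basis. Its risk is $2\|\Sigma\|^2/n\le3/n$. \qed

\subsection{Three lemmas on positive maps}

For a bilinear form $\varphi$ on $\Ma_p$, set
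\[
\av(\varphi)=\frac1p\sum_{i,j}\varphi(E_{ij},E_{ij})=\E\varphi(O,O),\qquad
[\varphi]=\sup\sum_{i,j=1}^p\bigl|\varphi(u_iv_i^T,u_jv_j^T)\bigr|,
\]
where the supremum is over pairs of orthonormal bases $(u_i)$, $(v_i)$ of $\R^p$.

\begin{lem}[Positive forms]\label{lem:pos}
Let $\Phi$ be positive with $\tau(\Phi(I))=1$, and let $B(X,Y)=\langle X,\Phi(Y)\rangle$ on $\Sy_p$.
\begin{enumerate}
\item[(a)] If $\pm X\preceq X'$ and $\pm Y\preceq Y'$, then $|B(X,Y)|\le B(X',Y')$. In particular $|B(X,Y)|\le\|X\|_\op\|Y\|_\op$, and $\|X\|\le\|X'\|$.
\item[(b)] $B(X,Y)^2\le B(X^2,I)\,B(I,Y^2)$.
\item[(c)] For $A\in\Ma_p$, the form $\varphi(Y,Y')=B(\sym(AY),\sym(AY'))$ satisfies $[\varphi]\le\|A\|_\op^2$.
\item[(d)] (Kadison \cite{Kad}) If $\Phi$ is unital, then $\Phi(X)^2\preceq\Phi(X^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
$B$ is nonnegative on pairs of PSD matrices, and $B(I,I)=1$.

(a) We have $0\le B(X'-X,Y'+Y)+B(X'+X,Y'-Y)=2B(X',Y')-2B(X,Y)$, and likewise with $-X$ in place of $X$. The last claim is the case where $\Phi$ is the identity map and $Y=X$.

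(b) Take spectral decompositions $X=\sum\lambda_iP_i$ and $Y=\sum\mu_jP'_j$, and apply Cauchy--Schwarz with the weights $B(P_i,P'_j)\ge0$.

(c) Assume $\|A\|_\op=1$. The matrices $D_i=\frac12(Au_iu_i^TA^T+v_iv_i^T)$ satisfy $\pm\sym(Au_iv_i^T)\preceq D_i$ and $\sum_iD_i\preceq I$. By (a), the sum defining $[\varphi]$ is at most $\sum_{i,j}B(D_i,D_j)\le1$.

(d) $\Phi(X^2)-\Phi(X)^2=\sum_i(\lambda_iI-\Phi(X))\Phi(P_i)(\lambda_iI-\Phi(X))\succeq0$.
\end{proof}

For $q=2^d$, index the basis of $\R^q$ by $\mathbb F_2^d$, and set $\X^\alpha e_x=e_{x+\alpha}$ and $\Z^\beta e_x=(-1)^{\beta\cdot x}e_x$. The \emph{Pauli matrices} $\X^\alpha\Z^\beta$ form an orthonormal basis of $\Ma_q$. Each is orthogonal, and is either symmetric or antisymmetric. A uniformly random Pauli matrix is a valid choice of $O$. Define
\[
\eps_s=4\sqrt s\,2^{-s/2},\qquad\eta_s=3\sum_{j\ge s}\eps_j .
\]
Then $\eta_s\to0$, and $\eps_s<1$ for $s\ge7$.

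\begin{lem}[Test matrices]\label{lem:test}
For every $s\ge1$ and every power of two $p$, there is a list $\mathcal U_{s,p}$ of $8^{s-1}$ signed permutation matrices of size $p$, repetitions allowed, with the following properties.
\begin{enumerate}
\item[(a)] For every bilinear form $\varphi$ on $\Ma_p$,
\[
\Bigl|\frac1{8^{s-1}}\sum_{U\in\mathcal U_{s,p}}\varphi(U,U)-\av(\varphi)\Bigr|\le\eta_s[\varphi].
\]
\item[(b)] Let $s\ge7$ and $p>q=8^s$. Each matrix $A\otimes U'$, with $A\in\Ma_q$ and $U'\in\mathcal U_{s+1,p/q}$, is a polynomial in the members of $\mathcal U_{s,p}$ and their transposes. The polynomial depends only on $s$, $A$ and the position of $U'$ in its list.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $p$, for all $s$ at once. Let $q=2^d=\min(p,8^s)$. Fix a list $\Lambda$ of $2^{s-1}$ elements of $\mathbb F_2^d$, depending only on $s$ and $d$, such that
\begin{equation}\label{eq:bias}
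\Bigl|\frac1{2^{s-1}}\sum_{\xi\in\Lambda}(-1)^{\xi\cdot z}\Bigr|\le\eps_s\qquad\text{for all }z\ne0 .
\end{equation}
It exists because, by Hoeffding's inequality, a random list fails with probability at most $2\cdot8^se^{-4s}<1$.

If $p>q$, enumerate the $q$ members of $\mathcal U_{s+1,p/q}$ as $(U'_x)_{x\in\mathbb F_2^d}$. If $p=q$, let every $U'_x$ be the scalar $1$. Set
\[
V=\sum_xE_{xx}\otimes U'_x,\qquad
U_{\alpha\beta\gamma}=(\X^\alpha\Z^\beta\otimes I)\,V\,(\X^\gamma\otimes I)=\sum_x(-1)^{\beta\cdot x}E_{x+\alpha,x+\gamma}\otimes U'_x .
\]
The list $\mathcal U_{s,p}$ consists of the $U_{\alpha\beta\gamma}$ with $\alpha,\beta,\gamma\in\Lambda$.

(a) Fix two of the three indices and call the third $\xi$. Then $U_{\alpha\beta\gamma}=O_1\rho(\xi)O_2$, where $O_1,O_2$ are orthogonal and $\rho(\xi)$ is $\X^\xi\otimes I$ or $\Z^\xi\otimes I$. Diagonalizing the commuting symmetric involutions $\rho(\xi)$ gives orthonormal bases $(u_i),(v_i)$ and elements $z_i\in\mathbb F_2^d$ such that
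\[
\varphi(U_{\alpha\beta\gamma},U_{\alpha\beta\gamma})=\sum_{i,j}(-1)^{\xi\cdot(z_i+z_j)}\varphi(u_iv_i^T,u_jv_j^T).
\]
By \eqref{eq:bias}, the averages of this expression over $\xi\in\Lambda$ and over $\xi\in\mathbb F_2^d$ differ by at most $\eps_s[\varphi]$. Apply this to each index in turn. The average over $\mathcal U_{s,p}$ is then within $3\eps_s[\varphi]$ of the average over all $\alpha,\beta,\gamma\in\mathbb F_2^d$, which equals
\begin{equation}\label{eq:full}
\frac1{q^2}\sum_{x,i,j}\varphi(E_{ij}\otimes U'_x,E_{ij}\otimes U'_x)=\E_A\,\frac1q\sum_x\varphi_A(U'_x,U'_x).
\end{equation}
Here $A$ is a uniform Pauli matrix of size $q$, and $\varphi_A(Y,Y')=\varphi(A\otimes Y,A\otimes Y')$. We have
\begin{equation}\label{eq:restrict}
[\varphi_A]\le[\varphi],\qquad\E_A\av(\varphi_A)=\av(\varphi).
\end{equation}
The inequality follows from $A\otimes u_iv_i^T=\sum_x(Ae_x\otimes u_i)(e_x\otimes v_i)^T$, and the equality from the second moments of $A$. If $p=q$, then \eqref{eq:full} equals $\av(\varphi)$. Otherwise it is within $\eta_{s+1}[\varphi]$ of $\av(\varphi)$, by induction and \eqref{eq:restrict}. Since $3\eps_s+\eta_{s+1}=\eta_s$, this proves (a).

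(b) As $\eps_s<1$, no nontrivial character is constant on $\Lambda$. So the sums of two elements of $\Lambda$ span $\mathbb F_2^d$. The products
\[
U_{\alpha\beta\gamma}U_{\alpha'\beta'\gamma}^T=\pm\X^{\alpha+\alpha'}\Z^{\beta+\beta'}\otimes I
\]
therefore generate the algebra $\Ma_q\otimes I$. From these we obtain $V$, and then $E_{ij}\otimes U'_x=(E_{ix}\otimes I)V(E_{xj}\otimes I)$. None of these identities depends on $p$.
\end{proof}

The last lemma is a version for positive maps of the finite-dimensional boundary theorem \cite{Arv}, proved by the same invariant-state method.

\begin{lem}[Fixed points]\label{lem:bd}
Let $\psi$ be a unital positive map on $\Sy_k$ whose fixed points have no common invariant subspace other than $\{0\}$ and $\R^k$. If $\psi(X)=X$, then $\psi(X^2)=X^2$.
\end{lem}

\begin{proof}
The map $\psi$ is a contraction in operator norm. So its Ces\`aro means converge to a unital positive map $\pi$ that satisfies $\pi\psi=\pi^2=\pi$ and fixes the fixed points of $\psi$. Write $\omega(Y)=\Tr\pi(Y)=\Tr(\rho Y)$, with $\rho\succeq0$ and $\rho\ne0$. Let $e$ be the projection onto the range of $\rho$, and let $f=I-e$. Since $\omega(f)=0$, we have $\pi(f)=0$. For all $t>0$,
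\[
\pm(Y-eYe)\preceq t\,eY^2e+(t^{-1}+\|Y\|_\op)f .
\]
Applying $\pi$ and letting $t\to0$ gives $\pi(Y)=\pi(eYe)$.

For a fixed point $X$, Lemma \ref{lem:pos}(d) now gives $X^2=\pi(eXe)^2\preceq\pi(eXeXe)$. Applying $\omega$ yields $\Tr(\rho X^2)\le\Tr(\rho XeX)$, that is, $fX\rho^{1/2}=0$. The range of $\rho$ is thus invariant under every fixed point, so $\rho$ is invertible. Finally, $\psi(X^2)-X^2$ is PSD and is annihilated by $\omega$, so it is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

\paragraph{The targets}
Let $K=8^6$, $k=4K=2^{20}$ and $p=kd$. Let $U_1,\dots,U_K$ be the list $\mathcal U_{7,d}$. For $Y\in\Ma_d$ and $i,j\le k$, write $Y[i,j]=E_{ij}\otimes Y+E_{ji}\otimes Y^T$. Define
\begin{gather*}
A_0=\sum_{i<k}(E_{i,i+1}+E_{i+1,i}),\qquad D=\sum_{l=1}^KU_l[4l-2,4l],\\
\Pi=\sum_{i\text{ odd}}E_{ii}\otimes I,\qquad T=(E_{11}+A_0)\otimes I+D,
\end{gather*}
and $L_p=\Span(I,\Pi,T)$. These three matrices have bounded operator norms. Their Gram matrix is invertible and does not depend on $p$. Gram--Schmidt gives $I,T_1,T_2$.

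Let $\Phi=\Phi_p$ be as in (i). Throughout, a matrix stands for a sequence indexed by $p$ that is bounded in operator norm, and finitely many $p$ may be ignored.

\paragraph{Step 1: reduction to unital maps}
Let $\Phi'(X)=\Phi(X)+\tau(X)I/p$ and $R=\Phi'(I)$. Then $R$ is invertible and $\|R-I\|\to0$. The map $\Psi(X)=R^{-1/2}\Phi'(X)R^{-1/2}$ is unital and positive, so $\|\Psi(X)\|_\op\le\|X\|_\op$. With $\Delta=R^{1/2}-I$,
\[
\Phi'(X)-\Psi(X)=\Delta\Psi(X)+\Psi(X)\Delta+\Delta\Psi(X)\Delta .
\]
Both $|\sqrt t-1|$ and $(\sqrt t-1)^2$ are at most $|t-1|$, so $\|\Delta\|$ and $\|\Delta^2\|$ are at most $\|R-I\|$. Also $\pm\Delta\Psi(X)\Delta\preceq\|X\|_\op\Delta^2$. Hence
\begin{equation}\label{eq:unital}
\|\Phi(X)-\Psi(X)\|\le(3\|R-I\|+1/p)\|X\|_\op=o(1)\|X\|_\op .
\end{equation}

\paragraph{Step 2: a Jordan algebra of nearly fixed matrices}
This step is the Korovkin-type argument of \cite{Pri}, in the norm $\|\cdot\|$. Let $X\circ Y=(XY+YX)/2$, and
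\[
\mathcal F=\{X\text{ symmetric}:\|\Psi(X)-X\|\to0\},\qquad\mathcal J=\{A\in\mathcal F:A^2\in\mathcal F\}.
\]
By \eqref{eq:unital}, $\mathcal F$ contains $I$, $\Pi$ and $T$. Put $\Gamma(X,Y)=\Psi(X\circ Y)-\Psi(X)\circ\Psi(Y)$. Lemma \ref{lem:pos}(d) gives $0\preceq\Gamma(X,X)\preceq\|X\|_\op^2I$. By polarization,
\[
\pm2\Gamma(A,X)\preceq t^{-1}\Gamma(A,A)+t\,\Gamma(X,X)\qquad(t>0).
\]
For $A\in\mathcal J$ we have $\|\Gamma(A,A)\|\to0$. Letting $p\to\infty$ and then $t\to0$ gives $\|\Gamma(A,X)\|\to0$, by Lemma \ref{lem:pos}(a). So $A\circ X\in\mathcal F$ for all $X\in\mathcal F$.

It follows that $\mathcal J=\{A\in\mathcal F:A\circ\mathcal F\subset\mathcal F\}$, which is a linear space. It is closed under squares because $A^4=A\circ(A\circ A^2)$, hence closed under $\circ$. Since $AXA=2A\circ(A\circ X)-A^2\circ X$, both $\mathcal F$ and $\mathcal J$ are stable under $X\mapsto AXA$ for $A\in\mathcal J$.

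\paragraph{Step 3: extracting the blocks}
As $\Pi^2=\Pi$, we have $\Pi\in\mathcal J$. So $\mathcal F$ contains $\Pi T\Pi=E_{11}\otimes I$ and $(I-\Pi)T(I-\Pi)=D$, and hence $A_0\otimes I$. The projection $E_{11}\otimes I$ then lies in $\mathcal J$.

For $X\in\Sy_k$, let $\psi_p(X)\in\Sy_k$ be the matrix of normalized traces of the $d\times d$ blocks of $\Psi(X\otimes I)$. The maps $\psi_p$ are unital and positive, so they lie in a compact set. Every limit point $\psi$ fixes $E_{11}$ and $A_0$. A subspace invariant under both matrices, or else its orthogonal complement, contains $e_1$, and $e_1$ is cyclic for $A_0$. So Lemma \ref{lem:bd} applies, and $\psi(A_0^2)=A_0^2$.

Thus $\tau(\Gamma(A_0\otimes I,A_0\otimes I))\to0$. This matrix is PSD and bounded, so its norm $\|\cdot\|$ tends to $0$, and $A_0\otimes I\in\mathcal J$.

The matrices $I$, $E_{11}$ and $A_0$ generate $\Sy_k$ under $\circ$. Indeed, suppose $E_{11},\dots,E_{jj}$ have been obtained, and put $f=I-\sum_{i<j}E_{ii}$. Then $2E_{jj}\circ(fA_0f)=E_{j,j+1}+E_{j+1,j}$, whose square is $E_{jj}+E_{j+1,j+1}$. The other off-diagonal units are Jordan products of these. Therefore $\Sy_k\otimes I\subset\mathcal J$.

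Now let $f_l=(E_{4l-2,4l-2}+E_{4l,4l})\otimes I$. The matrix $U_l[4l-2,4l]=f_lDf_l$ lies in $\mathcal F$ and has square $f_l$. So it lies in $\mathcal J$.

\paragraph{Step 4: reaching every level}
For distinct $i,j,l$,
\[
2\,Y[i,j]\circ Y'[j,l]=(YY')[i,l].
\]
Taking $Y$ or $Y'$ equal to $I$ shows that $\mathcal A=\{Y:Y[i,j]\in\mathcal J\}$ does not depend on the ordered pair $i\ne j$. Hence $\mathcal A$ is an associative algebra, closed under transposition, that contains $\mathcal U_{7,d}$. Moreover $Y[i,i]=(E_{ii}\otimes I)\circ(2\,Y[i,j]\circ I[i,j])$. So $\sym(A\otimes Y)\in\mathcal J$ for all $Y\in\mathcal A$ and all fixed $A\in\Ma_k$.

Fix $s>7$, and let $h=8^{7+8+\dots+(s-1)}$. By Lemma \ref{lem:test}(b) and induction on $s$, the algebra $\mathcal A$ contains $A\otimes U$ for all fixed $A\in\Ma_h$ and all $U\in\mathcal U_{s,d/h}$. Consequently,
\begin{equation}\label{eq:levels}
\sym(A\otimes U)\in\mathcal F\qquad\text{for all fixed }A\in\Ma_{kh}\text{ and all }U\in\mathcal U_{s,d/h}.
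\end{equation}

\paragraph{Step 5: the noise is left unchanged}
Let $\varphi(Y,Y')=\langle\sym Y,\sym Y'-\Psi(\sym Y')\rangle$. By Lemma \ref{lem:pos}(c), $[\varphi]\le2$. For each Pauli matrix $A$ of size $kh$, \eqref{eq:levels} gives $\varphi_A(U,U)\to0$ for all $U\in\mathcal U_{s,d/h}$. Lemma \ref{lem:test}(a) and \eqref{eq:restrict} then give $\limsup|\av(\varphi)|\le2\eta_s$. Since $s$ is arbitrary, $\av(\varphi)\to0$.

Take $O$ to be a uniform Pauli matrix of size $p$. Then $\sym O$ is $O$ or $0$, so $\|\Psi(\sym O)\|\le\|\sym O\|$. Hence $\|\Psi(\sym O)-\sym O\|^2\le2\varphi(O,O)$. With \eqref{eq:unital}, this gives $\E\|\Phi(\Xi)-\Xi\|^2\to0$.

The function $X\mapsto\|\Phi(X)-X\|^2$ is a sum of squares of linear functionals. Comparing \eqref{eq:xi} with \eqref{eq:W}, we obtain
\[
\E\|\Phi(S)-S\|^2\le\|\Phi(\Sigma)-\Sigma\|^2+c\,\|\Sigma\|_\op^2\,\E\|\Phi(\Xi)-\Xi\|^2 .
\]
The right side tends to $0$ uniformly on $\mathcal C(L_p)$, which proves (i).

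\paragraph{Step 6: proof of (ii)}
Suppose that the maximal risk of some positive maps $\Phi_p$ tends to $0$ along a subsequence. For a small fixed $t>0$, the model contains $I$, $I+tT_1$ and $I+tT_2$. The squared bias at these points is at most the risk, so (i) applies along the subsequence. Then $\E\|S-I\|^2\to0$ at $\Sigma=I$. This contradicts \eqref{eq:W}, since $c\ge1/\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

Fix $\delta\in(0,\frac14)$, to be chosen at the end in terms of $\eps$ and $\kappa$. Constants $C$ depend only on $\kappa$, and constants $C_\delta$ only on $\kappa$ and $\delta$. The notation $o(1)$ and the phrase ``with high probability'' refer to $N\to\infty$, uniformly in $p\ge N$, in $n$ and in the maps.

\paragraph{The targets}
In case (i), choose $s$ with $\eta_s\le\delta$, and let $U_1,\dots,U_K$ be the list $\mathcal U_{s,p}$. In case (ii), let $K=1$ and $U_1=I$. Put $m=\lfloor(N-1)/K\rfloor$. Let $G_1,\dots,G_m\in\Ma_p$ have i.i.d.\ $\mathcal N(0,1/p)$ entries. Let $L$ be any $N$-dimensional subspace of $\Sy_p$ containing $I$ and all the $\sym(G_lU_k)$. In case (ii), this is almost surely the space in the statement. For $\theta\in\R^{K\times m}$, set
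\[
H_\theta=\sqrt{\frac2{Km}}\sum_{k,l}\theta_{kl}\sym(G_lU_k)\in L .
\]
We take $\theta$ to be standard Gaussian and independent of the $G_l$. Call $B(X,Y)=\langle X,\Phi(Y)\rangle$ \emph{admissible} if $\tau(\Phi(I))=1$ and $\Phi$ is positive in case (i), or completely positive in case (ii).

\paragraph{Step 1: properties of the targets}
With high probability, the $G_l$ have the following properties.
\begin{enumerate}
\item[(G1)] $\|\sum_lv_lG_l\|_\op\le16|v|$ for all $v\in\R^m$. Hence $\|H_\theta\|_\op\le C|\theta|/\sqrt m$ for all $\theta$.
\item[(G2)] With high probability in $\theta$: $\tau(H_\theta)=o(1)$, $\|H_\theta\|=1+o(1)$ and $\|H_\theta\|_\op\le2+o(1)$.
\item[(G3)] $|\E_\theta B(H_\theta,H_\theta)-\E B(\Xi,\Xi)|\le C\delta+o(1)$ for all admissible $B$.
\end{enumerate}

\emph{Proof of (G1).} The supremum of $u^T(\sum_lv_lG_l)u'$ over three unit balls is at most $4$ times its maximum over $\frac14$-nets. By (F5), this is a maximum of at most $9^{3p}$ centered Gaussian variables of variance at most $1/p$. It exceeds $4$ with probability at most $9^{3p}e^{-8p}=o(1)$. The bound on $H_\theta$ follows by Cauchy--Schwarz in $k$.

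\emph{Proof of (G2).} Let $\tilde\theta=(\theta\theta^T/m)^{-1/2}\theta$, whose rows are orthogonal and have length $\sqrt m$. Given $\theta$, the $K$ matrices $m^{-1/2}\sum_l\tilde\theta_{kl}G_lU_k$ are independent copies of $G_1$. So $H_{\tilde\theta}$ is a GOE matrix. It satisfies the three estimates with high probability, by (F3) and the law of large numbers. As $K$ is fixed, $|\theta-\tilde\theta|/\sqrt m\to0$ in probability, and (G1) transfers the estimates to $H_\theta$. This holds jointly in $\theta$ and the $G_l$. Markov's inequality gives the conditional statement.

\emph{Proof of (G3) in case (i).} Let $\varphi_l(Y,Y')=B(\sym(G_lY),\sym(G_lY'))$. By (G1) and Lemma \ref{lem:pos}(c), $[\varphi_l]\le C$. We have
\[
\E_\theta B(H_\theta,H_\theta)=\frac2m\sum_l\frac1K\sum_k\varphi_l(U_k,U_k).
\]
By Lemma \ref{lem:test}(a), this is within $C\delta$ of
\[
\frac2m\sum_l\av(\varphi_l)=2\,\E B(\sym(\bar GO),\sym O),\qquad\bar G=\frac1m\sum_lG_lG_l^T .
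\]
The equality uses $\sum_if(Ge_i,Ge_i)=\sum_if(GG^Te_i,e_i)$, valid for any bilinear $f$. The matrix $\bar G$ is the sample covariance of $mp$ standard Gaussian vectors in $\R^p$. By (F2), $\|\bar G-I\|_\op=o(1)$ with high probability. Lemma \ref{lem:pos}(a) allows us to replace $\bar G$ by $I$, which gives (G3).

\emph{Proof of (G3) in case (ii).} Put $F_l=\sqrt2\sym G_l$. Here $B(X,X)=\sum_i\langle XA_iX,A_i\rangle$ with $\sum_i\|A_i\|^2=1$. So the difference in (G3) is at most
\[
\zeta=\Bigl\|\frac1m\sum_l\bigl(F_l\otimes F_l-\E[F_l\otimes F_l]\bigr)\Bigr\|_\op .
\]
We bound $\zeta$ by a standard moment comparison; see \cite{Pis14} for arguments of this kind. Let the $F'_l$ be independent copies, and let $F_l^\pm=(F_l\pm F'_l)/\sqrt2$. These are again independent GOE matrices, and $F_l\otimes F_l-F'_l\otimes F'_l=F_l^+\otimes F_l^-+F_l^-\otimes F_l^+$. Jensen's inequality therefore gives $\E\zeta\le\frac2m\E\|\sum_lF_l\otimes F'_l\|_\op$.

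By Wick's formula, each product $F_w=F_{w_1}\cdots F_{w_{2j}}$ satisfies $0\le\E\Tr F_w\le\E\Tr F_1^{2j}$. Hence
\[
\E\Tr\Bigl(\sum_lF_l\otimes F'_l\Bigr)^{2j}=\sum_w(\E\Tr F_w)^2\le\E\Tr F_1^{2j}\;\E\Tr\Bigl(\sum_lF_l\Bigr)^{2j}\le m^jp^2\bigl(\E\|F_1\|_\op^{2j}\bigr)^2 .
\]
Taking $j=\lceil\log p\rceil$ and using (F3) gives $\E\zeta\le C/\sqrt m$. So $\zeta=o(1)$ with high probability.

From now on, the $G_l$ are fixed and satisfy (G1)--(G3).

\paragraph{Step 2: choice of the covariance}
For admissible $B$ and $H\in\Sy_p$, define
\[
g_B(H)=B(\Sigma-I,\Sigma)-r^2\,\E B(\Xi,\Sigma\Xi\Sigma),\qquad\text{where }\Sigma=I+rH .
\]
Let $\mathcal E(X)=\E_\theta[H_\theta XH_\theta]$. The terms linear in $\theta$ have mean zero, so
\[
\E_\theta\,g_B(H_\theta)=r^2\bigl(\E_\theta B(H_\theta,H_\theta)-\E B(\Xi,\Xi)\bigr)-r^4\,\E B(\Xi,\mathcal E(\Xi)).
\]
We show that the last term is negligible. By Lemma \ref{lem:pos}(a),(b) and Cauchy--Schwarz,
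\[
\bigl(\E B(\Xi,\mathcal E(\Xi))\bigr)^2\le2\,\bigl\|\E[\mathcal E(\Xi)^2]\bigr\|_\op .
\]
Let $H,H'$ be independent copies of $H_\theta$. By \eqref{eq:xi},
\[
\E[\mathcal E(\Xi)^2]=\E\bigl[\langle H,H'\rangle HH'+p^{-1}HH'HH'\bigr].
\]
By (G1), $\E\|H\|_\op^2\le C_\delta$. Given $H'$, the variable $\langle H,H'\rangle$ is centered Gaussian with variance at most $C\|H'\|^2/m$. So the last display has operator norm at most $C_\delta(m^{-1/2}+p^{-1})$. With (G3), we get $\E_\theta\,g_B(H_\theta)\le C\delta+o(1)$.

View $\theta$ as a vector in $\R^{Km}$, and write $g_B(H_\theta)=g_B(0)+v^T\theta+\theta^TA\theta$ with $A$ symmetric. By (G1) and Lemma \ref{lem:pos}(a), $|v|\le C/\sqrt m$ and $\|A\|_\op\le C/m$. Hence $\Tr A^2\le C_\delta/m$. By (F1) and (F4),
\begin{equation}\label{eq:tail}
\Prob_\theta\bigl(g_B(H_\theta)>\E_\theta\,g_B(H_\theta)+\delta\bigr)\le4e^{-m/C_\delta}.
\end{equation}

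Now take any $M\le e^{aN}$ maps of the relevant class. Discard the zero maps and rescale the others, which does not change the cone they generate. Their forms $B_j$ are then admissible. For large $N$ we have $m\ge N/(2K)$. So if $a$ is small enough in terms of $\kappa$ and $\delta$, a union bound in \eqref{eq:tail} gives a $\theta$ that satisfies the estimates of (G2) and $g_{B_j}(H_\theta)\le C\delta$ for all $j$. Put
\[
H=\frac{H_\theta-\tau(H_\theta)I}{\|H_\theta-\tau(H_\theta)I\|},\qquad\Sigma=I+rH .
\]
Then $\|H-H_\theta\|_\op=o(1)$, so each $g_{B_j}$ changes by $o(1)$, by Lemma \ref{lem:pos}(a). For large $N$,
\begin{equation}\label{eq:sigma}
\Sigma\in\mathcal C(L),\qquad\|\Sigma-I\|=r,\qquad g_{B_j}(H)\le C\delta\quad\text{for all }j .
\end{equation}

\paragraph{Step 3: a separating matrix}
Draw the sample with this covariance, and set
\[
Y=c(\Sigma-I)-r^2W .
\]
The second-moment operator of $\Xi$ is a multiple of the identity on $\Sy_p$, and $X\mapsto\Sigma^{1/2}X\Sigma^{1/2}$ is self-adjoint. So
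\[
\E B_j(W,W)=c\,\E B_j(\Sigma^{1/2}\Xi\Sigma^{1/2},\Sigma^{1/2}\Xi\Sigma^{1/2})=c\,\E B_j(\Xi,\Sigma\Xi\Sigma).
\]
With \eqref{eq:sigma} and \eqref{eq:W}, this gives
\begin{gather*}
\E B_j(Y,S)=c\,g_{B_j}(H)\le C\delta,\qquad\E B_j(I,S)=B_j(I,\Sigma)\ge\tfrac12,\\
\E\langle Y,\Sigma\rangle=cr^2,\qquad\E\|Y\|^2=cr^2(c+r^2)+o(1).
\end{gather*}

These random variables, at most $2M+2$ in number, are all close to their means. To see this, write $S=\Sigma^{1/2}ZZ^T\Sigma^{1/2}/n$ with $Z$ a $p\times n$ standard Gaussian matrix. By (F2), the convex set $\Omega=\{\|Z\|_\op\le\sqrt p+2\sqrt n\}$ has probability at least $1-2e^{-n/2}$. On $\Omega$,
\[
\|S\|_\op\le C,\qquad\|S(Z)-S(Z')\|_\op\le C|Z-Z'|/\sqrt n .
\]
Let $f$ be any of the variables. By Lemma \ref{lem:pos}(a), $f$ is bounded by $C$ and $C/\sqrt n$-Lipschitz on $\Omega$, and $\E f^2\le C$. Compose $f$ with the Euclidean projection onto $\Omega$. The result is $C/\sqrt n$-Lipschitz everywhere, equals $f$ on $\Omega$, and has mean $\E f+o(1)$. By (F1), for large $N$,
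\[
\Prob(|f-\E f|>\delta,\ Z\in\Omega)\le2e^{-n/C_\delta}.
\]
Since $n\ge N/\kappa$, we can decrease $a$ so that, with high probability, every one of the variables is within $\delta$ of its mean.

\paragraph{Step 4: conclusion}
On that event, $B_j(Y,S)\le C_1\delta$ and $B_j(I,S)\ge\frac14$ for all $j$, where $C_1$ depends only on $\kappa$. So $Y'=Y-4C_1\delta I$ satisfies $\langle Y',\Phi_j(S)\rangle\le0$ for every $j$. For all $w\in\R_+^M$ simultaneously, and for small $\delta$,
\[
\Bigl\|\sum_jw_j\Phi_j(S)-\Sigma\Bigr\|\ge\frac{\langle Y',\Sigma\rangle}{\|Y'\|}\ge\frac{cr^2-C\delta}{\sqrt{cr^2(c+r^2)}+C\delta}.
\]
As $\delta\to0$, the square of the right side tends to $cr^2/(c+r^2)=\ell(c)$, uniformly in $c\in[1/\kappa,\kappa]$. Choose $\delta$ so that the numerator is positive and this square is at least $\ell(c)-\eps/2$. This fixes $K$ and $a$. Then choose $N_0$ so that, for $N\ge N_0$, all the estimates above hold and the events of Steps 1 and 3 each have probability at least $1-\min(\eps,1)/2$. Since $\ell(c)<1$, the expected oracle loss at $\Sigma$ is at least $\ell(c)-\eps$. The maps were arbitrary, so (i) and (ii) follow. \qed

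\begin{thebibliography}{99}\small
\bibitem{Arv} W. Arveson. Subalgebras of $C^*$-algebras II. \emph{Acta Math.} 128 (1972), 271--308.
\bibitem{BHM} D. Bartz, J. H\"ohne and K.-R. M\"uller. Multi-target shrinkage. arXiv:1412.2041 (2014).
\bibitem{BST} A. Ben-Aroya, O. Schwartz and A. Ta-Shma. Quantum expanders: motivation and constructions. \emph{Theory Comput.} 6 (2010), 47--79.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I (2001), 317--366.
\bibitem{Davie} A. M. Davie. The approximation problem for Banach spaces. \emph{Bull. London Math. Soc.} 5 (1973), 261--266.
\bibitem{ES} E. G. Effros and E. St\o rmer. Positive projections and Jordan structure in operator algebras. \emph{Math. Scand.} 45 (1979), 127--138.
\bibitem{Enflo} P. Enflo. A counterexample to the approximation problem in Banach spaces. \emph{Acta Math.} 130 (1973), 309--317.
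\bibitem{Gray} H. Gray, G. G. R. Leday, C. A. Vallejos and S. Richardson. Shrinkage estimation of large covariance matrices using multiple shrinkage targets. arXiv:1809.08024 (2018).
\bibitem{Harris} S. J. Harris. Ubiquity of counterexamples to the Smith--Ward problem. arXiv:2607.11001 (2026).
\bibitem{Jensen} S. T. Jensen. Covariance hypotheses which are linear in both the covariance and the inverse covariance. \emph{Ann. Statist.} 16 (1988), 302--322.
\bibitem{Kad} R. V. Kadison. A generalized Schwarz inequality and algebraic invariants for operator algebras. \emph{Ann. of Math.} 56 (1952), 494--503.
\bibitem{LaMotte} L. R. LaMotte. On non-negative quadratic unbiased estimation of variance components. \emph{J. Amer. Statist. Assoc.} 68 (1973), 728--730.
\bibitem{LA} T. Lancewicki and M. Aladjem. Multi-target shrinkage estimation for covariance matrices. \emph{IEEE Trans. Signal Process.} 62 (2014), 6380--6390.
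\bibitem{LW} O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88 (2004), 365--411.
\bibitem{NN} J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.} 22 (1993), 838--856.
\bibitem{Oriol} B. Oriol. Analysis of a multi-target linear shrinkage covariance estimator. arXiv:2405.20086 (2024).
\bibitem{Pis14} G. Pisier. Random matrices and subexponential operator spaces. \emph{Israel J. Math.} 203 (2014), 223--273.
\bibitem{Pis20} G. Pisier. Seemingly injective von Neumann algebras. arXiv:2010.13743 (2020).
\bibitem{Pri} W. M. Priestley. A noncommutative Korovkin theorem. \emph{J. Approx. Theory} 16 (1976), 251--260.
\bibitem{Puk} F. Pukelsheim. On the existence of unbiased nonnegative estimates of variance covariance components. \emph{Ann. Statist.} 9 (1981), 293--299.
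\bibitem{RVW} O. Reingold, S. Vadhan and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. \emph{Ann. of Math.} 155 (2002), 157--187.
\bibitem{Scherer} M. Scherer. A three-dimensional operator system without the Smith--Ward property. arXiv:2607.04274 (2026).
\bibitem{Sz} A. Szankowski. $B(H)$ does not have the approximation property. \emph{Acta Math.} 147 (1981), 89--108.
\bibitem{Thornton} M. A. Thornton. Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111 (2026).
\bibitem{Tong} J. Tong, R. Hu, J. Xi, Z. Xiao, Q. Guo and Y. Yu. Linear shrinkage estimation of covariance matrices using low-complexity cross-validation. arXiv:1810.08360 (2018).
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
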